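# A Short Proof of a Posterior Convergence Rate Theorem

Claude

*Autonomous unpublished manuscript*

> We give an elementary proof of the theorem of Xing (2008a) on almost sure posterior convergence rates under a Hausdorff $\alpha$-entropy condition. The numerator and the denominator of the posterior are both estimated by completing a square. No tests, minimax theorem, predictive densities or conditional expectations are needed. The rate is obtained for all $0\le\alpha<1$, and for $\alpha\ge1/3$ our constant is smaller than the original one. For every $\alpha<1/3$ a Bernoulli model shows that the original constant is incorrect and that ours is asymptotically sharp.

*AMS Subject Classifications.* 62G07, 62G20, 62F15.

## 1. Introduction

Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001) bounded the convergence rate of a posterior distribution in terms of the entropy of the model and the prior mass near the true density. Walker (2004) and Walker, Lijoi and Prünster (2007) replaced the entropy by a sum of square roots of prior masses. The Hausdorff $\alpha$-entropy of Xing and Ranneby (2008) covers both conditions, and Theorem 1 of Xing (2008a) is the corresponding almost sure rate theorem. Our purpose is to simplify its proof.

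The difficult step is to bound the likelihood ratio integrated over a small Hellinger ball far from the true density. This integral is not a product of independent factors, and there are two standard ways to handle it.

The first is Walker's. One factors the integral into restricted predictive densities, shows by convexity that these stay in the ball, and conditions on the observations one at a time. The shortest versions we know are Proposition 1 of Walker et al. (2007) and Lemma 3 of Martin and Hong (2012), both for the exponent $1/2$. Xing (2008a) follows this route and treats other exponents by iterating a conditional Hölder inequality. The second way uses the tests of Le Cam and Birgé, as in Ghosal et al. (2000), Ghosal and van der Vaart (2007) and Jiang (2014). There the work lies in the theorem that supplies the tests.

We instead multiply and divide the integral by one explicit product $\prod_i m(X_i)$. All expectations then factor by independence, and the remaining estimate for a single observation follows from
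$$y+\frac{x^2}{y}=2x+\frac{(x-y)^2}{y},\qquad y>0. \tag{1.1}$$
The same identity handles the denominator. Finally, we write the posterior mass exactly in terms of three random variables whose expectations are summable, one for each condition of the theorem. No exceptional events have to be introduced. The whole proof uses only Fubini's theorem and the inequalities of Minkowski, Hölder and Jensen.

Several ingredients come from earlier work. Mixing two root densities to bound a ratio, and expanding a square around the mixture, is the idea behind Birgé's explicit tests between Hellinger balls; see Birgé (2013) and Giné and Nickl (2016, Theorem 7.1.2). This is the closest precedent for our argument. Here the mixture need not be normalized, and only the sum of two expectations has to be estimated, so the trigonometric computations of that construction disappear. Such pairs of expectations also underlie the tests of Goldenshluger, Juditsky and Nemirovski (2015). Interpolation between the exponents $1/2$ and $1$ appears in Xing (2008b, Proposition 1). The inequality in our Lemma 1 could also be obtained by combining it with Walker's method, so what we contribute there is the direct proof. The denominator estimate is that of Xing (2008a, Lemma 1), and we prove it again.

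One part of the original statement has to be changed. The rate holds for every $\alpha\in[0,1)$, but the explicit multiple of the rate is valid in general if and only if $\alpha\ge1/3$. We prove both directions and give a constant valid for all $\alpha$. All references to that statement are to the arXiv preprint.

Section 2 states the theorem and deduces the original form. Section 3 contains the counterexample for $\alpha<1/3$. The proof of the theorem is in Section 4 and is independent of Section 3.

## 2. Notations and Theorems

Let $X_1,X_2,\dots$ be independent observations in a space $\mathbb X$, with common distribution $F_0$ and density $f_0$ relative to a $\sigma$-finite measure $\mu$. Expectations $E$ and almost sure statements refer to $F_0^\infty$. Let $\Pi$ be a prior on a set $\mathbb F$ of probability densities. As usual, the map $(x,f)\mapsto f(x)$ and the subsets of $\mathbb F$ that occur are taken to be measurable. Put
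$$R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad I_n(B)=\int_BR_n(f)\,\Pi(df).$$
The posterior distribution is $\Pi_n(B)=I_n(B)/I_n(\mathbb F)$.

Let $L_\mu$ be the set of nonnegative $\mu$-integrable functions. The Hellinger distance on $L_\mu$ and Xing's modification of it are given by
$$H(f,g)^2=\int\bigl(\sqrt f-\sqrt g\bigr)^2d\mu,\qquad H_*(f_0,f)^2=\int\bigl(\sqrt{f_0}-\sqrt f\bigr)^2\Bigl(\frac23\sqrt{\frac{f_0}{f}}+\frac13\Bigr)d\mu.$$
The last integrand is $+\infty$ where $f=0<f_0$, and $0$ where $f=f_0=0$. Write
$$A_\varepsilon=\{f\in\mathbb F:H(f_0,f)\ge\varepsilon\},\qquad W_\varepsilon=\{f\in\mathbb F:H_*(f_0,f)\le\varepsilon\}.$$

**Definition** (Xing and Ranneby, 2008). *For $\delta>0$ and $\alpha\ge0$, the Hausdorff $\alpha$-entropy of $\mathcal G\subset\mathbb F$ is*
$$J(\delta,\mathcal G,\alpha)=\log\inf\sum_j\Pi(B_j)^\alpha.$$
*Here $\{B_j\}$ ranges over the finite or countable coverings of $\mathcal G$ in which each $B_j$ lies in a ball $\{f:H(f,g_j)<\delta\}$ with $g_j\in L_\mu$.*

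**Theorem 1.** *Let $c_1,c_2>0$, $c_3\ge0$ and $0\le\alpha<1$, and put*
$$c=3+2c_2+c_3,\qquad \beta=\max(\alpha,1/2).$$
*Let $\bar\varepsilon_n$ and $\tilde\varepsilon_n$ be positive numbers with $\sum_ne^{-c_2n\tilde\varepsilon_n^2}<\infty$, and let $\mathcal G_n\subset\mathbb F$. Assume that*

$$(1)\qquad \sum_{n=1}^\infty e^{J(\bar\varepsilon_n,\mathcal G_n,\alpha)-c_1n\bar\varepsilon_n^2}<\infty,$$

$$(2)\qquad \sum_{n=1}^\infty e^{cn\tilde\varepsilon_n^2}\,\Pi(A_{\tilde\varepsilon_n}\setminus\mathcal G_n)<\infty,$$

$$(3)\qquad \Pi(W_{\tilde\varepsilon_n})\ge e^{-c_3n\tilde\varepsilon_n^2}\quad\text{for all }n.$$

*Put $\varepsilon_n=\max(\bar\varepsilon_n,\tilde\varepsilon_n)$. Then $\Pi_n(A_{r\varepsilon_n})\to0$ almost surely whenever*
$$r\ge2+\sqrt{\frac{\beta c+c_1}{1-\beta}}. \tag{2.1}$$

Theorem 1 of Xing (2008a) assumes slightly more. It has $c+c_2$ in place of $c$ in condition (2), and it requires $n\min(\bar\varepsilon_n^2,\tilde\varepsilon_n^2)\to\infty$. We call the assumptions with these two changes the *original hypotheses*. Its conclusion is asserted for all $r>r_0$, where
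$$r_0=2+\sqrt{\frac{2(\alpha c+c_1)}{1-\alpha}}.$$

**Corollary 1.** *Under the original hypotheses, $\Pi_n(A_{r\varepsilon_n})\to0$ almost surely*

*(a) for every $r>r_0$, if $1/3\le\alpha<1$;*

*(b) for every $r\ge2+\sqrt{c+2c_1}$, if $0\le\alpha\le1/2$.*

*Proof.* Part (b) is Theorem 1 with $\beta=1/2$. If $\alpha\ge1/2$, the quantity under the root in (2.1) is half of $(r_0-2)^2$. If $1/3\le\alpha<1/2$, it equals
$$c+2c_1<\frac{2\alpha}{1-\alpha}\,c+\frac{2}{1-\alpha}\,c_1=(r_0-2)^2.$$
This gives (a). ∎

## 3. Illustrations

We show that Corollary 1(a) cannot be extended to any $\alpha<1/3$. Let $\mu$ be counting measure on $\mathbb X=\{0,1\}$, and let $\mathbb F=\{g_t:t\ge0\}$, where $g_t(0)=e^{-t}$ and $g_t(1)=1-e^{-t}$. Take $f_0=g_0$. Almost surely all observations equal $0$, and
$$R_n(g_t)=e^{-nt},\qquad H(f_0,g_t)^2=2(1-e^{-t/2}),\qquad H_*(f_0,g_t)^2=\tfrac23(e^{t/2}-1).$$

*3.1. A single atom.* The original proof rests on the inequality
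$$E\,I_n(B)^\alpha\le\Pi(B)^\alpha e^{-\frac12(1-\alpha)(r-2)^2n\varepsilon^2}$$
for sets $B\subset A_{r\varepsilon}$ lying in a ball of radius $\varepsilon$. Apply it to an atom $B=\{g_t\}$ of the prior, with $t>0$ and $\varepsilon=H(f_0,g_t)/r$. Letting $r\to\infty$ gives $\alpha t\ge(1-\alpha)(1-e^{-t/2})$. This can hold for all small $t$ only if $\alpha\ge1/3$. The gap in the original argument is that Hölder's inequality is applied $k$ times with $2^k<2\alpha/(1-\alpha)$, which makes $k$ negative when $\alpha<1/3$.

*3.2. A discrete prior.* The conclusion fails as well.

**Theorem 2.** *For each integer $M\ge2$ there are a prior on $\mathbb F$ and a sequence $\varepsilon_n=\bar\varepsilon_n=\tilde\varepsilon_n\to0$ with the following properties. The original hypotheses hold with $\mathcal G_n=\mathbb F$, $c_3=M$, any $c_1,c_2>0$ and any $0\le\alpha<1$. For every $0<r<\sqrt{M-1}$,*
$$\limsup_{n\to\infty}\Pi_n(A_{r\varepsilon_n})\ge\tfrac13\quad\text{almost surely}.$$

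*Proof.* For $k\ge0$ put $t_k=(M-1)M^{-k}$. Give $g_{t_k}$ the prior mass $p_k=e^{-M^k}$ for $k\ge1$, and give the remaining mass to $g_{t_0}$. This is possible because $p_1\le e^{-2}$ and $p_{k+1}\le p_k/2$ for $k\ge1$. Define
$$\varepsilon_n^2=M^{-k}\qquad\text{for }M^{2k}\le n<M^{2k+2},\quad k\ge0.$$
Then $n\varepsilon_n^2\ge\sqrt n\ge M^k$. In particular $n\varepsilon_n^2\to\infty$ and $\sum_ne^{-c_2n\varepsilon_n^2}<\infty$.

The vectors $\sqrt{g_t}$ lie on a quarter of the unit circle, so $\mathbb F$ is covered by at most $3/\varepsilon_n\le3n^{1/4}$ balls of radius $\varepsilon_n$. This gives condition (1). The sum in condition (2) is zero. Since $H_*(f_0,g_t)^2\le t$ for $t\le1$, and $t_{k+1}\le\varepsilon_n^2\le1$, we have
$$\Pi(W_{\varepsilon_n})\ge p_{k+1}=e^{-M\cdot M^k}\ge e^{-Mn\varepsilon_n^2},$$
which is condition (3).

Now let $n=M^{2k}$ with $k\ge1$. Then
$$p_kR_n(g_{t_k})=e^{-M^k-(M-1)M^k}=p_{k+1},\qquad \sum_{j>k}p_jR_n(g_{t_j})\le2p_{k+1}.$$
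Hence $\{g_{t_0},\dots,g_{t_k}\}$ has posterior mass at least $1/3$. Every $f$ in this set satisfies
$$\frac{H(f_0,f)^2}{\varepsilon_n^2}\ge2M^k(1-e^{-t_k/2}),$$
and the right side tends to $M-1>r^2$. So the set lies in $A_{r\varepsilon_n}$ for all large $k$. ∎

Fix $\alpha<1/3$, $c_1$ and $c_2$, and let $c_3=M\to\infty$. Then
$$\frac{r_0}{\sqrt{M-1}}\longrightarrow\sqrt{\frac{2\alpha}{1-\alpha}}<1,$$
so for large $M$ convergence fails for some $r>r_0$. For example, $\alpha=0$, $c_1=1/2$ and $M=17$ give $r_0=3$, while convergence fails for every $r<4$.

On the other hand, $(2+\sqrt{c+2c_1})/\sqrt{M-1}\to1$. The constant in Corollary 1(b) is therefore asymptotically sharp as $c_3\to\infty$.

## 4. Lemmas and Proofs

For a function $\varphi$ on $\mathbb X$, write $E\varphi=E\varphi(X_1)$ and $\|\varphi\|=(E\varphi^2)^{1/2}$. For $g\in L_\mu$ put $w_g=\sqrt{g/f_0}$. This is defined $F_0$-almost everywhere, and $w_{f_0}=1$. For $f\in\mathbb F$ and $g\in L_\mu$, the definitions and Fubini's theorem give
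$$2Ew_f=2-H(f_0,f)^2,\qquad \|w_f-w_g\|\le H(f,g),\qquad E\,I_n(B)\le\Pi(B). \tag{4.1}$$

**Lemma 1.** *Let $r>2$, $\varepsilon>0$ and $1/2\le\beta<1$. If $B\subset A_{r\varepsilon}$ lies in a ball $\{f:H(f,g)<\varepsilon\}$ with $g\in L_\mu$, then*
$$E\bigl[I_n(B)^\beta\bigr]\le\Pi(B)^\beta\,e^{-(1-\beta)(r-2)^2n\varepsilon^2}.$$

*Proof.* Put
$$m=\frac{1+(r-2)w_g}{r-1}\ge\frac1{r-1},\qquad T=\prod_{i=1}^nm(X_i).$$
Let $f\in B$ and $h=H(f_0,f)$, so that $H(f,g)<\varepsilon\le h/r$. By the triangle inequality and (4.1),
$$\|w_f-m\|\le\frac{h+(r-2)h/r}{r-1}=\frac{2h}r.$$
Taking expectations in (1.1) with $x=w_f$ and $y=m$, we get
$$Em+E\frac{w_f^2}m-2=-h^2+E\frac{(w_f-m)^2}m\le-h^2+(r-1)\frac{4h^2}{r^2}=-(r-2)^2\frac{h^2}{r^2}\le-(r-2)^2\varepsilon^2.$$
Write $I=I_n(B)$. Independence, Fubini's theorem and the inequality $ab\le e^{a+b-2}$ for $a,b\ge0$ now give
$$ET\cdot E\frac IT=\int_B\Bigl(Em\cdot E\frac{w_f^2}m\Bigr)^n\,\Pi(df)\le\Pi(B)\,e^{-(r-2)^2n\varepsilon^2}.$$
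Finally, $I^\beta=I^{2\beta-1}\,T^{1-\beta}\,(I/T)^{1-\beta}$, where the three exponents are nonnegative and have sum $1$. By Hölder's inequality,
$$E\bigl[I^\beta\bigr]\le(EI)^{2\beta-1}\Bigl(ET\cdot E\frac IT\Bigr)^{1-\beta}.$$
Since $EI\le\Pi(B)$, the lemma follows. ∎

**Lemma 2.** *If $\Pi(W_\varepsilon)>0$, then $E\bigl[I_n(\mathbb F)^{-1/2}\bigr]\le\Pi(W_\varepsilon)^{-1/2}e^{3n\varepsilon^2/2}$.*

*Proof.* If $f\in W_\varepsilon$, then $w_f>0$ holds $F_0$-almost everywhere. By (1.1) with $x=1$ and $y=w_f$,
$$E\frac1{w_f}=1+\frac12H(f_0,f)^2+E\frac{(1-w_f)^2}{w_f}=1+\frac32H_*(f_0,f)^2\le e^{3\varepsilon^2/2}.$$
Thus $E[R_n(f)^{-1/2}]\le e^{3n\varepsilon^2/2}$. It remains to take expectations in Jensen's inequality
$$I_n(\mathbb F)^{-1/2}\le I_n(W_\varepsilon)^{-1/2}\le\Pi(W_\varepsilon)^{-3/2}\int_{W_\varepsilon}R_n(f)^{-1/2}\,\Pi(df).\qquad ∎$$

*Proof of Theorem 1.* By (4.1), condition (3) and Lemma 2, we have $0<I_n(\mathbb F)<\infty$ almost surely. Put $a_n=e^{cn\tilde\varepsilon_n^2}$ and
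$$U_n=\bigl(a_nI_n(\mathbb F)\bigr)^{-1/2},\qquad V_n=a_nI_n(A_{r\varepsilon_n}\setminus\mathcal G_n),\qquad Z_n=\bigl(a_nI_n(A_{r\varepsilon_n}\cap\mathcal G_n)\bigr)^\beta.$$
Then
$$\Pi_n(A_{r\varepsilon_n})=U_n^2\,\bigl(V_n+Z_n^{1/\beta}\bigr). \tag{4.2}$$

Lemma 2 and condition (3) give $EU_n\le e^{-c_2n\tilde\varepsilon_n^2}$. Since $r\varepsilon_n\ge\tilde\varepsilon_n$, (4.1) gives $EV_n\le a_n\Pi(A_{\tilde\varepsilon_n}\setminus\mathcal G_n)$.

To bound $EZ_n$, take any covering $\{B_j\}$ allowed in the definition of $J(\bar\varepsilon_n,\mathcal G_n,\alpha)$. Lemma 1 applies to each $B_j\cap A_{r\varepsilon_n}$ with $\varepsilon=\varepsilon_n$. As $x\mapsto x^\beta$ is subadditive,
$$EZ_n\le a_n^\beta\,e^{-(1-\beta)(r-2)^2n\varepsilon_n^2}\sum_j\Pi(B_j)^\beta\le e^{-c_1n\bar\varepsilon_n^2}\sum_j\Pi(B_j)^\alpha.$$
The last step uses $\beta\ge\alpha$ and $(1-\beta)(r-2)^2\varepsilon_n^2\ge\beta c\,\tilde\varepsilon_n^2+c_1\bar\varepsilon_n^2$, which follows from (2.1). Taking the infimum over coverings gives
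$$EZ_n\le e^{J(\bar\varepsilon_n,\mathcal G_n,\alpha)-c_1n\bar\varepsilon_n^2}.$$

All three bounds are summable by hypothesis. Hence $\sum_n(U_n+V_n+Z_n)$ has finite expectation and is finite almost surely. So $U_n$, $V_n$ and $Z_n$ tend to zero almost surely, and (4.2) proves the theorem. ∎
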